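\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\W}{W_1^{\mathrm{line}}}
\newcommand{\norm}[2]{\lVert #1\rVert_{#2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Gap to Uniformity in Finite Convolution Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the laws of a sum of two independent random variables on $m$ and $n$ consecutive integers, where $2\le m\le n$, and let $N=m+n-1$. Metya and Mukherjee computed the distance from the uniform law to this set for $m=2$ under four discrepancies. We treat every pair $(m,n)$ for which the set does not contain the uniform law. The squared Euclidean distance then exceeds $1/(16N^3)$, and the forward Kullback--Leibler divergence exceeds $1/(37N^2)$. For each fixed $m$ these are the true orders in $n$, and the $\ell_1$ and Wasserstein-one distances have order $1/n$. The proof gives a stable form of the Krasner--Ranulac theorem for any number of summands. We also obtain two exact results. For $m=2$ and even $n$, we find the projection under every R\'enyi divergence of order in $(0,2]$. For $m=n\ge3$, we prove the conjecture that the $\ell_1$ distance is $1/(2n-1)$.
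\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Kelly's problem \cite{Kel} is to load two dice so that all totals are equally likely. It is a question about polynomials with nonnegative coefficients. Let $\Delta_{n-1}$ be the set of probability vectors on $\{0,\dots,n-1\}$, and write $G_{\bm p}(x)=\sum_ip_ix^i$, so that $G_{\bm p*\bm q}=G_{\bm p}G_{\bm q}$. The possible laws of the total form the model
\[
\cM_{m,n}=\{\bm p*\bm q:\bm p\in\Delta_{m-1},\ \bm q\in\Delta_{n-1}\}\subset\Delta_{N-1},\qquad N=m+n-1 .
\]
The uniform law $\bm u\in\Delta_{N-1}$ lies in the model exactly when $1+x+\dots+x^{N-1}$ splits into factors of degrees $m-1$ and $n-1$ with nonnegative coefficients.

When there is no such splitting, one asks how far $\bm u$ is from the model. Metya and Mukherjee \cite[Theorem~1.1]{MM} answered this for $m=2$ and even $n$. For the squared $\ell_2$ distance, the divergence $\KL(\cdot\|\bm u)$, the $\ell_1$ distance and the Wasserstein distance $\W$ with cost $|i-j|$, their optimal values are
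\begin{equation}\label{eq:known}
\frac1{N(N^2-1)},\qquad \log\frac{N}{\sqrt{N^2-1}},\qquad \delta_n,\qquad \frac{\delta_n}2,
\end{equation}
where $\delta_n=\min_{0\le t\le1}2(1+t^N)/(N(1+t)^2)\sim1/(2N)$.

Their analysis rests on the real root supplied by the Bernoulli factor. Such a root is also present when $m$ and $n$ are both even. If either is odd, however, $G_{\bm u}$ does have real factors of the required degrees, obtained by grouping conjugate roots. Any lower bound must then come from the signs of the coefficients. Our main result extends all four orders of magnitude in \eqref{eq:known} to every $m$.

\begin{theorem}\label{thm:main}
Let $2\le m\le n$ and $N=m+n-1$, and suppose that $\bm u\notin\cM_{m,n}$. Then, with all minima taken over $\bm r\in\cM_{m,n}$,
\begin{align*}
\frac1{16N^3}&<\min\norm{\bm r-\bm u}2^2\le\frac{m^2}{2N^3},&
\frac1{37N^2}&<\min\KL(\bm r\|\bm u)\le\frac{m^2}{2N^2},\\
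\frac1{10N\sqrt m}&<\min\norm{\bm r-\bm u}1\le\frac{m}{2N},&
\frac1{20N\sqrt m}&<\min\W(\bm r,\bm u)\le\frac{m^2}{4N}.
\end{align*}
\end{theorem}

For each fixed $m$, the four values therefore either vanish or have orders $n^{-3}$, $n^{-2}$, $n^{-1}$ and $n^{-1}$. The first two lower bounds depend on $N$ alone. By \eqref{eq:known}, they are asymptotically within factors $16$ and $18.5$ of the best bounds of that kind. We do not claim that the dependence on $m$ in the other six bounds is optimal.

The lower bounds are the substantial part. Their proof compares $X+Y$ with $Y-X$, where $X\sim\bm p$ and $Y\sim\bm q$ are independent. The two laws have the same $\ell_2$ norm, so if one is nearly uniform, so is the other. After inserting monotone weights into the two squared norms, their difference becomes a sum of nonnegative terms. These terms count pairs of different rolls with the same total. It follows that each total of a nearly fair pair has one dominant roll, and the dominant rolls assemble into an exactly fair pair.

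In the two models studied in \cite{MM} we obtain exact answers. For a convex function $f$ on $(0,\infty)$ with $f(1)=0$, put $f(0)=f(0+)$ and $D_f(\bm r\|\bm u)=N^{-1}\sum_sf(Nr_s)$.

\begin{theorem}\label{thm:fdiv}
Let $n\ge2$ be even, $a=(n+1)/(n+2)$ and $b=(n+1)/n$. Suppose that either
\begin{enumerate}
\item[(i)] $f''(x)=x^{\alpha-2}$ for some $0\le\alpha\le2$, or
\item[(ii)] $f$ is $C^2$ near $1$ with $f''(1)>0$, and $n$ is sufficiently large in terms of $f$.
\end{enumerate}
Then
\[
\min_{\bm r\in\cM_{2,n}}D_f(\bm r\|\bm u)=\frac{f(a)}{2a}+\frac{f(b)}{2b},
\]
and the only minimizer is $\bm r^*=\bigl(\frac1{n+2},\frac1n,\frac1{n+2},\dots,\frac1n,\frac1{n+2}\bigr)$.
\end{theorem}

The cases $\alpha=2$ and $\alpha=1$ give the first two values in \eqref{eq:known}, and $\alpha=0$ is the reverse Kullback--Leibler divergence. For $0<\alpha\le2$, the R\'enyi divergence of order $\alpha$ is a strictly increasing function of the divergence in (i), so it has the same minimizer. The second exact result proves the conjecture in \cite[Section~4.3]{MM}.

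\begin{theorem}\label{thm:diag}
For every $n\ge3$, $\ \min_{\bm r\in\cM_{n,n}}\norm{\bm r-\bm u}1=1/(2n-1)$.
\end{theorem}

\subsection{An application to nearly fair sets of dice}
The rounding argument works for any number of dice, with no loss in the constants, and it locates the individual dice. We write $A_1\oplus\dots\oplus A_K$ for a sumset in which every element has exactly one representation.

\begin{theorem}\label{thm:stable}
Let $X_l\in\{0,\dots,m_l-1\}$, $1\le l\le K$, be independent, where $K\ge2$ and $m_l\ge2$. Put $N=1+\sum_l(m_l-1)$, and let $\bm r$ be the law of $\sum_lX_l$. If
\[
\kappa:=N^{3/2}\norm{\bm r-\bm u}2\le\tfrac14,
\]
then there are sets $A_l\subset\{0,\dots,m_l-1\}$ with $A_1\oplus\dots\oplus A_K=\{0,\dots,N-1\}$ and
\[
\left|\frac{\PP[X_l=i]}{\PP[X_l=0]}-\bm 1_{A_l}(i)\right|\le2\kappa\qquad\text{for all $l$ and $i$.}
\]
\end{theorem}

Independent uniform variables on the sets $A_l$ have an exactly uniform sum. By \eqref{eq:known}, the threshold $1/4$ therefore cannot be replaced by any constant larger than $1$.

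\subsection{Related work}
The case $\kappa=0$ of Theorem~\ref{thm:stable} is the theorem of Krasner and Ranulac \cite{KR}: when $1+x+\dots+x^{N-1}$ is a product of monic polynomials with nonnegative coefficients, those coefficients are all $0$ or $1$. Gasarch and Kruskal \cite{GK} proved it in the language of dice, and Morrison \cite[Theorem~5.1]{Mor} constructed all fair sets of dice. His list identifies the pairs $(m,n)$ to which Theorem~\ref{thm:main} applies. The usual proof of the exact theorem, given in \cite[Section~2]{Mor}, observes that the factors are palindromic and then inducts on their coefficients. Our comparison with the reversed die replaces the first step and makes that induction unnecessary.

Earlier quantitative results concern special sizes. For dice of equal size, Chen, Rao and Shreve \cite{CRS} showed that the probabilities of some two totals differ by an explicit amount. Asgarli, Hartglass, Ostrov and Walden \cite{AHOW} found the $\ell_2$ projection onto $\cM_{n,n}$, and the $\KL$ projection follows from Kova\v cevi\'c \cite{Kov}. The closest work is \cite{MM}. Besides \eqref{eq:known}, it contains the $\W$ projection onto $\cM_{n,n}$ and the upper bound in Theorem~\ref{thm:diag}. The pair that gives our upper bounds in Theorem~\ref{thm:main} generalizes its $\ell_2$ optimizer for $m=2$.

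Klich \cite[Theorem~4.5]{Kli} proves local stability of factorizations into coprime factors with strictly positive coefficients. That result starts from a given exact factorization and has no explicit radius, whereas Theorem~\ref{thm:stable} produces the exact factorization.

Three ingredients are borrowed. The equality of $\ell_2$ norms for a sum and a difference is the standard symmetry of additive energy \cite[Section~2.3]{TV}. Our weighted version of it uses the pairing from the proof of Chebyshev's sum inequality. Lemma~\ref{lem:spread} adapts to almost periodic sequences the Nikolskii-type inequality of Borwein and Erd\'elyi \cite{BE} for shift-invariant spaces.

\section{Approximate membership and reconstruction}\label{sec:recon}

For a law $\bm r\in\Delta_{N-1}$ we use throughout the rescaled vectors
\[
\bm R=N\bm r,\qquad \bm E=\bm R-\bm 1=N(\bm r-\bm u).
\]
The entries of $\bm E$ sum to zero, so $\norm{\bm R}2^2=N+\norm{\bm E}2^2$.

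\subsection{Reversal and ambiguity}
Let $X\sim\bm p\in\Delta_{m-1}$ and $Y\sim\bm q\in\Delta_{n-1}$ be independent, and let $S=X+Y\sim\bm r$. We measure the failure of the total to determine the roll by the \emph{ambiguity}
\[
\theta(X,Y)=N^2\max_{s,t\in\mathbb Z}\ \PP[X<t,\ S=s]\;\PP[X\ge t,\ S=s].
\]
It is symmetric in $X$ and $Y$. Let $\bm p^{\rm rev}$ be the law of $m-1-X$. Put $\bm r'=\bm p^{\rm rev}*\bm q$, with rescaled vectors $\bm R'$ and $\bm E'$.

\begin{lemma}\label{lem:ambiguity}
We have $\norm{\bm R'}2=\norm{\bm R}2$ and $\norm{\bm E'}2=\norm{\bm E}2$. There are $\bm w,\bm w'\in\R^N$ with $|w_s|\le R_s$ and $|w'_s|\le R'_s$ for all $s$, such that
\begin{equation}\label{eq:test}
4\theta(X,Y)\le\ip{\bm E'}{\bm w'}-\ip{\bm E}{\bm w}.
\end{equation}
In particular,
\begin{equation}\label{eq:theta2}
\theta(X,Y)\le\tfrac12\norm{\bm E}2\sqrt{N+\norm{\bm E}2^2}.
\end{equation}
\end{lemma}

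\begin{proof}
Given signs $\xi_i,\zeta_j\in\{-1,1\}$, define
\[
w_s=N\sum_{i+j=s}p_iq_j\xi_i\zeta_j,\qquad w'_s=N\sum_{m-1-i+j=s}p_iq_j\xi_i\zeta_j .
\]
Then $|w_s|\le R_s$, $|w'_s|\le R'_s$ and $\sum_sw_s=\sum_sw'_s$. Abbreviate $\omega=N^2p_ip_{i'}q_jq_{j'}$. Expanding, and exchanging the names $j$ and $j'$ in the last step, we get
\[
\ip{\bm R}{\bm w}=\sum_{i+j=i'+j'}\omega\,\xi_i\zeta_j,\qquad
\ip{\bm R'}{\bm w'}=\sum_{j-i=j'-i'}\omega\,\xi_i\zeta_j=\sum_{i+j=i'+j'}\omega\,\xi_i\zeta_{j'} .
\]
Subtract, and combine the term $(i,j,i',j')$ with the term $(i',j',i,j)$. The result is
\begin{equation}\label{eq:identity}
\ip{\bm R'}{\bm w'}-\ip{\bm R}{\bm w}=\sum_{\substack{i+j=i'+j'\\ i>i'}}\omega\,(\xi_i-\xi_{i'})(\zeta_{j'}-\zeta_j).
\end{equation}
Taking all signs equal to $1$ gives $\norm{\bm R'}2=\norm{\bm R}2$, and hence $\norm{\bm E'}2=\norm{\bm E}2$.

Now let $(s,t)$ attain the maximum in the definition of $\theta$. Set $\xi_i=1$ exactly when $i\ge t$, and $\zeta_j=1$ exactly when $j>s-t$. Both sequences are nondecreasing, and $i>i'$ forces $j'>j$. Thus every term on the right of \eqref{eq:identity} is nonnegative. A term with $i+j=s$ and $i'<t\le i$ has $j\le s-t<j'$, so it equals $4\omega$. These terms add up to $4\theta(X,Y)$. Since $\sum_sw_s=\sum_sw'_s$, the left side of \eqref{eq:identity} equals the right side of \eqref{eq:test}. This proves \eqref{eq:test}, and Cauchy--Schwarz gives \eqref{eq:theta2}.
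\end{proof}

\subsection{Reconstruction of fair dice}
Let $X_1,\dots,X_K$, $N$ and $\bm r$ be as in Theorem~\ref{thm:stable}, with no assumption on $\kappa$. Write $S=\sum_lX_l$, and $X_I=\sum_{l\in I}X_l$ for $I\subset\{1,\dots,K\}$. The next lemma converts small ambiguity into an exact factorization.

\begin{lemma}\label{lem:round}
Suppose that $\norm{\bm E}\infty\le1/8$ and that $\theta(X_I,S-X_I)\le\theta\le1/7$ for every $I$. Then there are sets $A_l\subset\{0,\dots,m_l-1\}$ with $A_1\oplus\dots\oplus A_K=\{0,\dots,N-1\}$ and
\[
\left|\frac{\PP[X_l=i]}{\PP[X_l=0]}-\bm 1_{A_l}(i)\right|\le\frac74\,\theta+\frac87\,|E_i-E_0|\qquad(0\le i<m_l).
\]
\end{lemma}

\begin{proof}
All entries of $\bm R$ lie in $[7/8,9/8]$, so
\begin{equation}\label{eq:ratio}
r_ar_b\ge\tfrac{49}{81}\,r_cr_d\qquad(0\le a,b,c,d<N).
\end{equation}
Write $\PP_s$ for probability conditional on $S=s$. For all $I$, $s$ and $t$,
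\begin{equation}\label{eq:split}
\PP_s[X_I<t]\,\PP_s[X_I\ge t]\le\frac{\theta}{R_s^2}\le\frac{64}{343}<\frac3{16}.
\end{equation}
Hence the distribution function of $X_I$ under $\PP_s$ takes no value in $[1/4,3/4]$. Let $x_I(s)$ be the integer at which it jumps over this interval. Each of the events $X_I<x_I(s)$ and $X_I>x_I(s)$ has $\PP_s$-probability below $1/4$. Thus $x_I(s)$ has probability above $1/2$, and it is the only value with probability at least $1/4$.

Define $A_I=\{a:0\le a<N,\ x_I(a)=a\}$. Since $X_I\le S$,
\begin{equation}\label{eq:dichotomy}
\PP_a[X_I=a]>\tfrac34\ \text{ if }a\in A_I,\qquad \PP_a[X_I=a]<\tfrac14\ \text{ if }a\notin A_I.
\end{equation}
Let $I$ and $J$ be disjoint. We show in three steps that $A_{I\cup J}=A_I\oplus A_J$.

\emph{Step 1: $x_I(s)\in A_I$ for every $s$.} Put $a=x_I(s)$, and let $\bm p$ and $\bm q$ be the laws of $X_I$ and $S-X_I$. By \eqref{eq:ratio},
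\[
p_aq_0\,r_{s-a}\ge p_aq_0\,p_0q_{s-a}=p_aq_{s-a}\,r_0>\tfrac12r_sr_0\ge\tfrac{49}{162}\,r_ar_{s-a}.
\]
So $\PP_a[X_I=a]=p_aq_0/r_a>1/4$, and $a\in A_I$.

\emph{Step 2: $A_I+A_J$ is direct and lies in $A_{I\cup J}$.} Let $a\in A_I$ and $b\in A_J$. Independence and \eqref{eq:dichotomy} give
\[
\PP[X_I=a,\ X_J=b,\ S=a+b]\;r_0=\PP[X_I=S=a]\;\PP[X_J=S=b]>\tfrac9{16}r_ar_b .
\]
In particular $a+b<N$. By \eqref{eq:ratio},
\[
\PP_{a+b}[X_I=a,\ X_J=b]>\tfrac9{16}\cdot\tfrac{49}{81}>\tfrac14 .
\]
Therefore $a+b\in A_{I\cup J}$. Also $a=x_I(a+b)$, so the sum $a+b$ determines $a$.

\emph{Step 3: $A_{I\cup J}\subset A_I+A_J$.} Let $s\in A_{I\cup J}$ and $a=x_I(s)$. Under $\PP_s$, the events $X_{I\cup J}=s$ and $X_I=a$ have probabilities above $3/4$ and $1/2$. Their intersection has probability above $1/4$, and on it $X_J=s-a$. Hence $s=x_I(s)+x_J(s)$, which lies in $A_I+A_J$ by Step~1.

Since $A_{\{1,\dots,K\}}=\{0,\dots,N-1\}$, the sets $A_l=A_{\{l\}}$ give the required direct sum. By \eqref{eq:dichotomy}, $A_l$ consists of possible values of $X_l$.

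Finally, let $\pi=\PP_i[X_l=i]$. Then \eqref{eq:split} with $t=i$ gives $\pi(1-\pi)\le\theta/R_i^2$. With \eqref{eq:dichotomy}, this yields $|\pi-\bm 1_{A_l}(i)|\le4\theta/(3R_i^2)$. As $\PP[X_l=i]/\PP[X_l=0]=\pi R_i/R_0$, the quantity in the statement is at most
\[
\frac{4\theta}{3R_iR_0}+\frac{|R_i-R_0|}{R_0}\le\frac74\,\theta+\frac87\,|E_i-E_0|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Here $N\ge3$ and $\norm{\bm E}2=\kappa/\sqrt N$. Because $\bm E$ is orthogonal to $\bm 1$,
\[
\norm{\bm E}\infty\le\sqrt{1-1/N}\,\norm{\bm E}2=\frac{\kappa\sqrt{N-1}}N\le\frac{\sqrt2}{12}<\frac18 .
\]
By \eqref{eq:theta2}, every $\theta(X_I,S-X_I)$ is at most $\frac\kappa2\sqrt{1+\kappa^2/N^2}\le0.51\kappa<1/7$. Lemma~\ref{lem:round} therefore applies with $\theta=0.51\kappa$. Since $|E_i-E_0|\le\sqrt2\norm{\bm E}2\le0.82\kappa$, its error bound is at most $(0.90+0.94)\kappa\le2\kappa$.
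\end{proof}

\section{Projections in the $m$-by-$n$ model}\label{sec:mn}

This section proves Theorem~\ref{thm:main}, so we assume $2\le m\le n$ and $\bm u\notin\cM_{m,n}$. If $m$ divided $N$, the uniform laws on $\{0,\dots,m-1\}$ and $\{0,m,\dots,N-m\}$ would form a fair pair. Hence $N=km+c$ with $k\ge1$ and $1\le c<m$. All four upper bounds come from the pair
\begin{equation}\label{eq:trial}
G_{\bm p}(x)=\frac1m\sum_{i=0}^{m-1}x^i,\qquad
G_{\bm q}(x)=\frac1{k(k+1)}\sum_{j=0}^{k-1}\bigl((k-j)x^{mj}+(j+1)x^{mj+c}\bigr),
\end{equation}
whose discrepancies are estimated in Lemma~\ref{lem:trial}. It remains to prove the lower bounds. Fix any $\bm r=\bm p*\bm q\in\cM_{m,n}$.

\subsection{$\ell_2$ and forward $\KL$}
Theorem~\ref{thm:stable} with $K=2$ shows that $N^{3/2}\norm{\bm r-\bm u}2>1/4$. This is the first lower bound.

For the second, put $\eta=\norm{\bm E}2>1/(4\sqrt N)$ and $\psi(x)=x\log x-x+1$. We have $\psi(1)=\psi'(1)=0$, and $\psi''\ge1/(1+\eta)$ on $(0,1+\eta]$. Since $\eta^2/(1+\eta)$ increases with $\eta$ and $N\ge3$,
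\[
\KL(\bm r\|\bm u)=\frac1N\sum_s\psi(R_s)\ge\frac{\eta^2}{2N(1+\eta)}>\frac1{32N^2\bigl(1+1/(4\sqrt3)\bigr)}>\frac1{37N^2}.
\]

\begin{remark}
These orders also occur for dice of almost equal size. Let $L\ge5$ be prime, and consider $\cM_{L-1,L+2}$, for which $N=2L$. By Theorem~\ref{thm:stable}, the two supports of a fair pair would have sizes with product $2L$. One of them would then be $\{0,d\}$ with $d\in\{L-2,L+1\}$. This is impossible, because $1+x^d$ divides $x^{2L}-1$ only if $d\mid L$.

Now let $B+Y$ be the $\ell_2$-optimal sum in $\cM_{2,L-1}$, and let $B'$ be an independent fair bit. The law of $Y+(B+LB')$ lies in $\cM_{L-1,L+2}$ and consists of two half-weight copies of the law of $B+Y$. By \eqref{eq:known}, its squared $\ell_2$ distance from $\bm u$ is $4/(N(N^2-4))$, and its divergence is asymptotic to $2/N^2$.
\end{remark}

\subsection{$\ell_1$ and line-metric $W_1$}
Reversing one die need not preserve the $\ell_1$ error. We therefore estimate the change
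\[
\bm D=\bm R'-\bm R=N(\bm p^{\rm rev}-\bm p)*\bm q .
\]
The tool is the following lemma, proved in Appendix~\ref{app:spread}. It shows that a vector of this form cannot concentrate on a few coordinates when $m$ is small compared with $N$.

\begin{lemma}\label{lem:spread}
If $\norm{\bm E}1\le1/14$, then every vector $\bm v=\bm g*\bm q$ with $\bm g\in\R^m$ satisfies
\[
\norm{\bm v}\infty\le\tfrac{16}9\sqrt{m/N}\,\norm{\bm v}2 .
\]
\end{lemma}

Suppose for a contradiction that $\varepsilon:=\norm{\bm E}1\le1/(10\sqrt m)$. Then $\varepsilon<1/14$. Since $\norm{\bm R+\bm D}2=\norm{\bm R}2$ and the entries of $\bm D$ sum to zero,
\[
\norm{\bm D}2^2=-2\ip{\bm R}{\bm D}=-2\ip{\bm E}{\bm D}\le2\varepsilon\norm{\bm D}\infty\le\tfrac{32}9\,\varepsilon\sqrt{m/N}\,\norm{\bm D}2 .
\]
Hence $\norm{\bm D}2\le16/(45\sqrt N)$. Next, $\norm{\bm E'}2=\norm{\bm E}2\le\varepsilon$. So the vectors of Lemma~\ref{lem:ambiguity} satisfy $\norm{\bm w}\infty,\norm{\bm w'}\infty\le1+\varepsilon$ and $\norm{\bm w'}2\le\sqrt{N+\varepsilon^2}$. Substituting $\bm E'=\bm E+\bm D$ in \eqref{eq:test} gives
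\[
4\theta(X,Y)\le\ip{\bm D}{\bm w'}+\ip{\bm E}{\bm w'-\bm w}\le\tfrac{16}{45}\sqrt{1+\varepsilon^2/N}+2\varepsilon(1+\varepsilon)<0.36+0.16<\tfrac47 .
\]
As $\norm{\bm E}\infty\le\varepsilon<1/8$, Lemma~\ref{lem:round} yields $\bm u\in\cM_{m,n}$, a contradiction. Thus $\norm{\bm r-\bm u}1>1/(10N\sqrt m)$.

Any coupling of $\bm r$ and $\bm u$ moves mass at least $\frac12\norm{\bm r-\bm u}1$ through a distance of at least one. The lower bound for $\W$ follows, and Theorem~\ref{thm:main} is proved.\qed

\section{Projections in the $2$-by-$n$ model}

Let $n$ be even and $N=n+1$. The law $\bm r^*$ of Theorem~\ref{thm:fdiv} is the convolution of the pair \eqref{eq:trial} with $m=2$, so it lies in $\cM_{2,n}$. The vector $\bm R^*=N\bm r^*$ equals $a$ at even indices and $b$ at odd indices. We first strengthen its $\ell_2$ optimality \cite[Theorem~3.1]{MM} to a quantitative inequality, again by reversal.

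\begin{lemma}\label{lem:curv}
Every $\bm r\in\cM_{2,n}$ satisfies $\ip{\bm R^*}{\bm R-\bm R^*}\ge-\frac14\norm{\bm R-\bm R^*}2^2$.
\end{lemma}

\begin{proof}
Call the inner product $\tau$. The law $(\bm r+\bm r')/2=(\frac12,\frac12)*\bm q$ gives mass $1/2$ to each parity class, as does $\bm r^*$. Since $\bm R^*$ is constant on each class, $\ip{\bm R^*}{\bm R'-\bm R^*}=-\tau$. Expanding $\norm{\bm R}2^2=\norm{\bm R'}2^2$ around $\bm R^*$ now gives
\[
4\tau=\norm{\bm R'-\bm R^*}2^2-\norm{\bm R-\bm R^*}2^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdiv}]
The stated value is $D_f(\bm r^*\|\bm u)$. Let $\bm r\in\cM_{2,n}$ satisfy $D_f(\bm r\|\bm u)\le D_f(\bm r^*\|\bm u)$. We must show that $\bm r=\bm r^*$. Subtracting a multiple of $x-1$ does not change $D_f$, so we may assume $f'(1)=0$ and hence $f\ge0$. Then
\begin{equation}\label{eq:apriori}
f(R_s)\le\sum_if(R_i^*)\qquad\text{for every }s.
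\end{equation}
In case (ii) the right side is $O(1/n)$. By convexity, $\max_s|R_s-1|\to0$ as $n\to\infty$, uniformly in $\bm r$. For large $n$, all arguments of $f$ below therefore lie in an interval on which $f$ is $C^2$.

Define
\[
\sigma=\frac{f'(b)-f'(a)}{b-a},\qquad \gamma_s=\int_0^12(1-t)\,f''\bigl(R_s^*+t(R_s-R_s^*)\bigr)\,dt .
\]
The number $f'(R_s^*)-\sigma R_s^*$ does not depend on $s$. Taylor's formula and Lemma~\ref{lem:curv} give
\begin{equation}\label{eq:taylor}
\begin{split}
0\ge\sum_s\bigl(f(R_s)-f(R_s^*)\bigr)&=\sigma\ip{\bm R^*}{\bm R-\bm R^*}+\frac12\sum_s\gamma_s(R_s-R^*_s)^2\\
&\ge\frac12\sum_s\Bigl(\gamma_s-\frac\sigma2\Bigr)(R_s-R_s^*)^2 .
\end{split}
\end{equation}
In case (ii), $\sigma$ and all the $\gamma_s$ tend uniformly to $f''(1)>0$. So \eqref{eq:taylor} forces $\bm R=\bm R^*$ for large $n$.

In case (i), write $f''(x)=x^{-\beta}$ with $0\le\beta\le2$. The mean of $x^{-2}$ over $[a,b]$ is $1/(ab)$. Two applications of Jensen's inequality give
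\[
\sigma\le(ab)^{-\beta/2},\qquad\gamma_s\ge\Bigl(\frac{R_s+2R_s^*}3\Bigr)^{-\beta}.
\]
Consequently $\gamma_s\ge\sigma/2$ whenever
\begin{equation}\label{eq:range}
\frac{R_s+2R_s^*}3\le\sqrt{2ab},
\end{equation}
and $\gamma_s>\sigma/2$ whenever \eqref{eq:range} is strict.

If $n\ge4$, then $a\ge5/6$, $b\le5/4$ and $ab>1$. Moreover
\[
\sum_if(R_i^*)\le\frac{\norm{\bm R^*-\bm 1}2^2}{2a^2}=\frac{N}{2a^2(N^2-1)}\le0.15,
\]
while $f(x)\ge x-1-\log x>0.16$ for $x\ge1.7$. By \eqref{eq:apriori}, every $R_s$ is below $1.7$. The left side of \eqref{eq:range} is then below $1.4<\sqrt{2ab}$, and \eqref{eq:taylor} forces $\bm R=\bm R^*$.

If $n=2$, then $a=3/4$ and $b=\sqrt{2ab}=3/2$. Suppose $\bm R\ne\bm R^*$. The first line of \eqref{eq:taylor} shows that $\ip{\bm R^*}{\bm R-\bm R^*}=(b-a)(R_1-b)$ is negative. So $R_1<R_1^*$, and \eqref{eq:range} is strict at $s=1$. It also holds at $s=0,2$, because $R_s\le3$. The last sum in \eqref{eq:taylor} is then positive, a contradiction.
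\end{proof}

\section{The $\ell_1$ projection in the $n$-by-$n$ model}

The classical obstruction in this model compares the middle total with the two extreme totals; see \cite[Lemma~4.1]{MM}. For the sharp $\ell_1$ bound we add a comparison between two further totals.

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
Put $d=n-1\ge2$, so that $N=2d+1$. The pair $\bm p=\frac12(1,0,\dots,0,1)$, $\bm q=\frac1N(1,2,\dots,2)$ from \cite[Section~4.3]{MM} has $E_0=-1/2$, $E_d=1/2$ and $E_s=0$ otherwise. This gives the upper bound.

Suppose that some pair has $\norm{\bm E}1<1$. Then $R_0,R_{2d}>0$, so $\lambda=p_d/p_0$ and $\mu=q_d/q_0$ are finite and positive. We have $R_{2d}=\lambda\mu R_0$ and $R_d\ge(\lambda+\mu)R_0$. Therefore
\begin{equation}\label{eq:three}
E_d-E_0-E_{2d}\ge1-R_0(1-\lambda)(1-\mu).
\end{equation}
The left side is below $1$, so $(1-\lambda)(1-\mu)>0$. Reversing both factors inverts $\lambda$ and $\mu$ and preserves $\norm{\bm E}1$. After reversing and swapping if needed, we may assume $\mu\le\lambda<1$. Since $d-1\ge1$,
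\[
R_{2d-1}=N(\lambda p_0q_{d-1}+\mu p_{d-1}q_0)\le\lambda R_{d-1},
\]
that is,
\begin{equation}\label{eq:two}
\lambda E_{d-1}-E_{2d-1}\ge1-\lambda .
\end{equation}
The indices $0$, $d-1$, $d$, $2d-1$ and $2d$ are distinct. Adding \eqref{eq:three} and \eqref{eq:two} gives
\[
\norm{\bm E}1\ge1+(1-\lambda)\bigl(1-R_0(1-\mu)\bigr).
\]
But $R_0(1-\mu)\le R_0(1-\lambda\mu)=E_0-E_{2d}<1$. Hence $\norm{\bm E}1>1$, a contradiction.
\end{proof}

\appendix

\section{The spreading bound}\label{app:spread}

We compare $\bm g*\bm q$ with a solution of a linear recurrence of order $m$. These solutions form a shift-invariant space, and near uniformity makes each of them almost $N$-periodic. A dimension count bounds their values at one index, and shifting carries the bound to the other indices.

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Since $R_0,R_{N-1}>0$, the polynomial $C(x)=N(1-x)G_{\bm p}(x)=\sum_iC_ix^i$ has degree $m$ and nonzero constant term. Let $H$ be the space of real sequences $(h_j)_{j\in\mathbb Z}$ with $\sum_iC_ih_{j-i}=0$ for all $j$. It is shift invariant and has dimension $m$, since any $m$ consecutive values may be prescribed and determine the rest. We have
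\begin{equation}\label{eq:F}
C(x)G_{\bm q}(x)=1-x^N+\sum_{i=0}^Ne_ix^i,\qquad\text{where }\sum_ie_ix^i=(1-x)G_{\bm E}(x).
\end{equation}
Here $\sum_i|e_i|\le1/7$. It follows that every $h\in H$ satisfies
\begin{equation}\label{eq:periodic}
h_j-h_{j-N}=-\sum_{i=0}^Ne_ih_{j-i}\qquad(j\in\mathbb Z).
\end{equation}

Let $\Lambda_a(h)$ be the $\ell_2$ norm of $(h_a,\dots,h_{a+N-1})$. For $0\le a\le N$, this window arises from the window at $0$, up to order, by replacing $h_{j-N}$ with $h_j$ for $N\le j<N+a$. By \eqref{eq:periodic} and the triangle inequality,
\[
|\Lambda_a(h)-\Lambda_0(h)|\le\frac17\Bigl(\sum_{j=0}^{N+a-1}h_j^2\Bigr)^{1/2}\le\frac17\bigl(\Lambda_0(h)+\Lambda_a(h)\bigr).
\]
So each of the two norms is at most $4/3$ times the other. By shift invariance,
\begin{equation}\label{eq:windows}
\Lambda_a(h)\le\tfrac43\Lambda_0(h)\qquad(|a|\le N).
\end{equation}

As $N\ge m$, $\Lambda_0$ is a Euclidean norm on $H$. Choose an orthonormal basis $h^{(1)},\dots,h^{(m)}$. Then $\sum_{j=0}^{N-1}\sum_l(h^{(l)}_j)^2=m$, so some $0\le j_0<N$ has $\sum_l(h_{j_0}^{(l)})^2\le m/N$. By Cauchy--Schwarz, $|h_{j_0}|\le\sqrt{m/N}\,\Lambda_0(h)$ for every $h\in H$. Applying this to shifts of $h$ and using \eqref{eq:windows}, we obtain
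\begin{equation}\label{eq:nik}
|h_j|\le\sqrt{m/N}\,\Lambda_{j-j_0}(h)\le\tfrac43\sqrt{m/N}\,\Lambda_0(h)\qquad(0\le j<N).
\end{equation}

Now expand $G_{\bm g}(x)/C(x)=\sum_{j\ge0}h_jx^j$. Because $\deg G_{\bm g}<m$, the coefficients obey the defining recurrence of $H$ for all $j\ge m$. They therefore extend backwards to an element $h\in H$. Multiplying the power series by \eqref{eq:F} gives $G_{\bm v}$, so
\[
v_j=h_j+\sum_{i=0}^je_ih_{j-i}\qquad(0\le j<N).
\]
Hence $\norm{\bm v}\infty\le\frac87\max_{0\le j<N}|h_j|$ and $\norm{\bm v}2\ge\frac67\Lambda_0(h)$. Together with \eqref{eq:nik}, these give the constant $\frac87\cdot\frac43\cdot\frac76=\frac{16}9$.
\end{proof}

\section{A supplementary lemma}

\begin{lemma}\label{lem:trial}
Let $N=m+n-1=km+c$ with $k\ge1$ and $1\le c<m$. The pair \eqref{eq:trial} lies in $\Delta_{m-1}\times\Delta_{n-1}$, and $\bm r=\bm p*\bm q$ satisfies the four upper bounds of Theorem~\ref{thm:main}.
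\end{lemma}

\begin{proof}
The coefficients of $G_{\bm q}$ are nonnegative and sum to one, and its degree is $m(k-1)+c=n-1$. Write an index $s<N$ as $mj+i$ with $0\le i<m$. Then $mr_s$ equals $q_{mj}+q_{m(j-1)+c}$ if $i<c$, and $q_{mj}+q_{mj+c}$ if $i\ge c$, where entries out of range are zero. Thus
\[
r_s=\frac1{m(k+1)}\quad(i<c),\qquad r_s=\frac1{mk}\quad(i\ge c).
\]
The first value occurs $c(k+1)$ times and the second $(m-c)k$ times. Using $c(m-c)\le m^2/4$ and $2k\ge k+1>N/m$, we find
\[
\norm{\bm r-\bm u}2^2=\norm{\bm r}2^2-\frac1N=\frac{c(m-c)}{m^2k(k+1)N}\le\frac{m^2}{2N^3}.
\]
The inequality $\log x\le x-1$ gives $\KL(\bm r\|\bm u)\le N\norm{\bm r-\bm u}2^2\le m^2/(2N^2)$.

The negative entries of $\bm r-\bm u$ have total size
\[
\delta=\frac{c(k+1)}N-\frac cm=\frac{c(m-c)}{mN}\le\frac m{4N},
\]
so $\norm{\bm r-\bm u}1=2\delta\le m/(2N)$.

Finally, $\bm r-\bm u$ consists of $k+1$ negative runs, each of sum $-\delta/(k+1)$, separated by $k$ positive runs, each of sum $\delta/k$. After $j\le k$ runs of each kind, the partial sum is $j\delta/(k(k+1))\in[0,\delta/(k+1)]$. Hence every partial sum has absolute value at most $\delta/(k+1)$. The distance $\W$ is the sum of these absolute values \cite{Val}, so
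\[
\W(\bm r,\bm u)\le\frac{N\delta}{k+1}\le m\delta\le\frac{m^2}{4N}.\qedhere
\]
\end{proof}

\end{document}
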